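# Optimal state retrieval beyond detailed balanced channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipative evolution has no physical inverse, and one has to decide what should take its place. Surace and Scandi proposed the state retrieval map that maximises the determinant of the forth-and-back evolution. They showed that it is the identity when the channel is detailed balanced and has positive spectrum. We extend this theorem to every linearly invertible channel on a finite-dimensional classical or quantum system, with any full-rank prior. The optimal forth-and-back map lies between two explicit multiples of the square root of the Bayes–Petz one, and the two bounds coincide exactly when the optimal retrieval is reversible. We determine the optimal retrieval for stochastic maps in an explicit neighbourhood of the identity, for invertible unital qubit channels with maximally mixed prior, and to first order in time for all Lindblad evolutions. Finally, we prove the conjecture of the same authors that involutivity selects Bayes' rule among linear retrieval rules that depend only on the unordered pair of reference states. The result extends to the Petz map. Moreover, one can either drop the second assumption or weaken linearity to continuity, but not both.

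## 1 Introduction

Permutations and unitary channels can be undone on every input. Any other evolution $\Phi$ loses information, and an attempt to reverse it has to rely on some knowledge of the initial state. If this knowledge is encoded in a prior $\pi$, the customary reverse is given by Bayes' rule or, for quantum systems, by the Petz map [2]:

$$
\tilde\Phi_P=\mathbb J_\pi\,\Phi^\dagger\,\mathbb J_{\Phi\pi}^{-1},\qquad \mathbb J_\pi(X):=\sqrt\pi\,X\sqrt\pi . \tag{1}
$$

When performance is measured by fidelity, this map is well understood. It is nearly optimal [3], and the conditions for its exact optimality are known [4]. The best recovery has also been computed for qubit channels and for several other families [5, 6].

Surace and Scandi [1] took a different route. They defined state retrieval maps $\tilde\Phi$ through five principles, and called optimal the one that maximises $\det\tilde\Phi\Phi$. Their theorem says that the optimal retrieval is the identity if $\Phi$ is detailed balanced with respect to $\pi$ and has positive spectrum. For a given prior, these channels form a set of measure zero, and beyond it the optimum was studied through examples and numerics. Parzygnat and Buscemi [7] later showed that it does not respect the composition of channels.

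In this work we remove both hypotheses. Theorem 1 gives two-sided bounds on the optimal retrieval of any invertible channel with full-rank prior, and the theorem of Ref. [1] is a case in which they collapse. Theorems 2 and 3 show what replaces the identity when the noise is weak. The answer is exact for stochastic maps and holds to first order for Lindblad evolutions.

We then consider a conjecture of Ref. [1]: a linear, involutive retrieval rule that depends only on the unordered pair $\{\pi,\Phi\pi\}$ must be Bayes' rule. Theorem 4 proves it under weaker assumptions, for classical and quantum systems alike.

### 1.1 Rationale

The prior and its image define two scalar products, for which the Petz map is the adjoint of $\Phi$. The polar decomposition $\Phi=W|\Phi|$ then separates the evolution into a compression $|\Phi|$ and a rotation $W$.

No channel can undo the compression. The Petz map undoes the rotation, but it compresses a second time, since $\tilde\Phi_P\Phi=|\Phi|^2$. One would prefer to apply $W^{-1}$ alone, which in general is not physical. It becomes physical after adding a certain amount $\nu$ of noise. We show that $\nu$ controls the optimal retrieval from both sides, with constants that do not depend on the strength of the compression.

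The same geometry explains the role of involutivity. If two channels retrieve each other, they generically share their singular vectors. An involutive rule can therefore only rearrange singular values, and the regularity assumptions of Theorem 4 forbid even that.

## 2 State retrieval maps

### 2.1 Requirements

We treat together classical systems with $n\ge2$ levels and quantum systems of dimension $d\ge2$. Classical vectors are regarded as diagonal matrices, and a classical map is called completely positive (CP) if its entries are non-negative. A *channel* is a CP trace-preserving map of the system to itself.

Channels act on the real space spanned by the states. We write its dimension as $m+1$, so that $m=n-1$ or $m=d^2-1$. The trace of a map on this space is denoted by $\operatorname{tr}$, and the identity map by $\mathbb I$. A channel is *invertible* if it is so as a linear map. It is *reversible* if its inverse is a channel, that is, if it is a permutation or a unitary.

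Following Ref. [1], $\tilde\Phi$ is a *state retrieval* for $\Phi$ and a full-rank prior $\pi$ if:

1. it is a channel;
2. it equals $\Phi^{-1}$ when $\Phi$ is reversible;
3. $\tilde\Phi\Phi(\pi)=\pi$;
4. $\tilde\Phi\Phi$ is detailed balanced, meaning that $(\tilde\Phi\Phi)\mathbb J_\pi=\mathbb J_\pi(\tilde\Phi\Phi)^\dagger$;
5. $\tilde\Phi\Phi$ has non-negative spectrum.

The *optimal retrieval* $\tilde\Phi_O$ maximises $\det\tilde\Phi\Phi$ under these constraints. This criterion is empty when $\det\Phi=0$, so in Sections 3 and 4 the channel is invertible. All outputs are supported in the support of $\sigma:=\Phi(\pi)$, so $\sigma$ then has full rank.

Principle 2 can be ignored in the optimisation. Indeed, for reversible $\Phi$ the inverse attains the largest possible determinant, and we prove uniqueness without using this principle.

### 2.2 Parametrisation of channels by their traceless block

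For a full-rank state $\pi$, consider the scalar product

$$
\langle X,Y\rangle_\pi:=\operatorname{Tr}[X\,\mathbb J_\pi^{-1}(Y)] .
$$

Singular values of channels in this geometry were used in Ref. [8] to study mixing times. Principles 4 and 5 together say that $\tilde\Phi\Phi$ is self-adjoint and positive semidefinite for this product. We write this as $\tilde\Phi\Phi\ge0$, and all inequalities between maps are meant in this sense.

Since $\langle\pi,X\rangle_\pi=\operatorname{Tr}X$, the prior is a unit vector whose orthogonal complement $\mathcal T_\pi$ consists of the traceless elements. In particular, principle 3 follows from principles 1 and 4. A trace-preserving map sending $\pi$ to a full-rank state $\sigma$ has the block form

$$
\Phi=1\oplus A,\qquad A:\mathcal T_\pi\to\mathcal T_\sigma .
$$

We call $\mathcal K(\sigma,\pi)$ the compact convex set of those $A$ for which $1\oplus A$ is a channel. The adjoint $A^*$, the operator norm $\|A\|$ and the Hilbert–Schmidt norm $\|A\|_2$ refer to the scalar products of the two states.

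Eq. (1) now reads $\tilde\Phi_P=\Phi^*=1\oplus A^*$. This map is CP, so taking adjoints exchanges $\mathcal K(\sigma,\pi)$ and $\mathcal K(\pi,\sigma)$.

Let $\pi_{\min}$ be the smallest eigenvalue of $\pi$, and put

$$
r:=r_\pi r_\sigma,\qquad 
r_\pi^2:=\begin{cases}\pi_{\min}^{-1}-1&\text{(classical)},\\[2pt] \pi_{\min}^{-1/2}\operatorname{Tr}[\pi^{-1/2}]-1&\text{(quantum)}.\end{cases}
$$

If both states are maximally mixed, then $r=m$.

**Lemma 1.** *Every $A\in\mathcal K(\sigma,\pi)$ satisfies $\|A\|\le1$, and every $A$ with $\|A\|\le1/r$ belongs to $\mathcal K(\sigma,\pi)$.*

The first statement is the familiar contractivity of channels [8]. Both are proved in Appendix A.

## 3 Optimal retrieval of a general channel

### 3.1 Bounds from the polar decomposition

Write

$$
\Phi=W|\Phi|,\qquad |\Phi|:=(\tilde\Phi_P\Phi)^{1/2}=1\oplus S,\qquad W=1\oplus Q,
$$

where $S>0$ and $Q:\mathcal T_\pi\to\mathcal T_\sigma$ is orthogonal. Define

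$$
\nu:=\min\{t\ge0:\ X\mapsto W^{-1}(X)+t\,\pi\operatorname{Tr}X\ \text{ is CP}\}.
$$

Equivalently, $\nu$ is the least $t\ge0$ for which $Q^*/(1+t)\in\mathcal K(\pi,\sigma)$. Adding noise in this way is the structural physical approximation of Horodecki and Ekert [9].

Finding $\nu$ requires no optimisation over channels. It is the negative part of the smallest eigenvalue of the unnormalised Choi matrix of $\mathbb J_\pi^{-1}W^{-1}$ or, classically, of the smallest entry of this map. We measure the volume lost by the retrieval itself with

$$
\ell:=\log\det|\Phi|-\log\det(\tilde\Phi_O\Phi).
$$

**Theorem 1.** *Let $\Phi$ be an invertible classical or quantum channel and $\pi$ a full-rank prior. The optimal retrieval exists and is unique, and the following statements hold.*

*(a) One has*

$$
\frac{|\Phi|}{1+m\nu}\ \le\ \tilde\Phi_O\Phi\ \le\ |\Phi| , \tag{2}
$$

*and the upper bound holds for every state retrieval.*

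*(b) One has*

$$
\frac{\nu}{\sqrt2\,r}\ \le\ \frac{\|\tilde\Phi_O-W^{-1}\|_2}{\sqrt2}\ \le\ \ell\ \le\ m\log(1+\nu)\ \le\ m\log r . \tag{3}
$$

*(c) The map $\tilde\Phi_O$ is reversible if and only if $\nu=0$, and in that case $\tilde\Phi_O=W^{-1}$. It is the identity if and only if $\Phi$ is detailed balanced with respect to $\pi$ and has positive spectrum.*

*Proof.* Retrievals are the maps $1\oplus B$ with $B\in\mathcal K(\pi,\sigma)$ and $\Gamma:=BQS\ge0$. They form a compact convex set, which contains

$$
B_0=\frac{Q^*}{1+\nu},\qquad\text{with}\qquad \Gamma_0=\frac S{1+\nu}>0 .
$$

The map $B\mapsto\Gamma$ is linear and injective, and $\log\det$ is strictly concave on positive definite operators. Hence there is a unique maximiser $B_O$, and $\Gamma_O>0$. Comparing it with $B_0$ gives $\ell\le m\log(1+\nu)$. Lemma 1 gives $r\ge1$ and $Q^*/r\in\mathcal K(\pi,\sigma)$, so $1+\nu\le r$.

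For any retrieval, Lemma 1 implies

$$
\Gamma^2=\Gamma^*\Gamma=SQ^*B^*BQS\le S^2 .
$$

The square root is operator monotone, so $\Gamma\le S$.

Consider now the contraction $C:=B_OQ=\Gamma_OS^{-1}$. It is similar to $S^{-1/2}\Gamma_OS^{-1/2}$, so its eigenvalues $c_1,\dots,c_m$ lie in $(0,1]$, and $\ell=-\sum_i\log c_i$.

As is usual for analytic centres [10], we use the fact that the derivative of $\log\det$ at $\Gamma_O$ in the direction $\Gamma_0-\Gamma_O$ cannot be positive. This gives $\operatorname{tr}[\Gamma_O^{-1}\Gamma_0]\le m$, that is,

$$
\sum_i c_i^{-1}\le m(1+\nu).
$$

Each term is at least one, so each is at most $1+m\nu$. This completes the proof of (a).

The eigenvalues of $C$ are real, so $C$ is upper triangular in some orthonormal basis. Since $\|C\|\le1$, the matrix $\mathbb I-(C+C^*)/2$ is positive semidefinite. Its $2\times2$ principal minors give $C_{ij}^2\le4(1-c_i)(1-c_j)$ for $i<j$. Therefore

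$$
\|\mathbb I-C\|_2^2\le\sum_i(1-c_i)^2+4\sum_{i<j}(1-c_i)(1-c_j)\le2\Big(\sum_i(1-c_i)\Big)^2\le2\ell^2 .
$$

As $\|\mathbb I-C\|_2=\|Q^*-B_O\|_2$, this is the second inequality in Eq. (3).

For the first, put $\delta:=\|Q^*-B_O\|_2$. If $\delta=0$, then $\nu=0$. Otherwise, $Z:=(Q^*-B_O)/(r\delta)$ belongs to $\mathcal K(\pi,\sigma)$ by Lemma 1. By convexity, so does

$$
\frac{B_O+r\delta Z}{1+r\delta}=\frac{Q^*}{1+r\delta}.
$$

Hence $\nu\le r\delta$, which completes the proof of (b).

If $\nu=0$, Eq. (3) gives $\tilde\Phi_O=W^{-1}$. The inverse of this channel is its adjoint, which is again a channel. Conversely, if $\tilde\Phi_O$ is reversible, both $B_O$ and its inverse are contractions. Then $C$ is orthogonal, so $\ell=0$ and $\nu=0$.

Finally, if $\Phi$ is detailed balanced with positive spectrum, then $\sigma=\pi$ and $\Phi=|\Phi|$. Thus $W=\mathbb I$, $\nu=0$ and $\tilde\Phi_O=\mathbb I$. The converse is the content of principles 4 and 5. ∎

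### 3.2 Quality of the optimal retrieval

Since $\nu\le r-1$, Eq. (2) shows that $\tilde\Phi_O\Phi$ is comparable to $(\tilde\Phi_P\Phi)^{1/2}$, with a constant depending only on the dimension, $\pi$ and $\sigma$. If the $k$-th singular value of the channel is $s_k$, the $k$-th eigenvalue of the forth-and-back map is $s_k^2$ for the Petz map and at least $s_k/(1+m\nu)$ for the optimal one.

The numerics of Ref. [1] suggested that the optimal retrieval outperforms the Petz map on each individual state. For the norm defined by the prior, we can prove this in two regimes.

**Corollary.** *In the setting of Theorem 1, suppose that $\nu=0$ or that $2(1+m\nu)\|S\|\le1$. Then every state $\rho$ satisfies*

$$
\|\rho-\tilde\Phi_O\Phi(\rho)\|_\pi\le\|\rho-\tilde\Phi_P\Phi(\rho)\|_\pi .
$$

*Proof.* It suffices to show that $(\mathbb I-\Gamma_O)^2\le(\mathbb I-S^2)^2$ and to evaluate both sides on $\rho-\pi$. For $\nu=0$ this follows from $\Gamma_O=S$ and $0\le S\le\mathbb I$. In the second case, Eq. (2) gives $2S^2\le\Gamma_O\le\mathbb I$, so

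$$
(\mathbb I-\Gamma_O)^2\le\mathbb I-\Gamma_O\le\mathbb I-2S^2\le(\mathbb I-S^2)^2 .\qquad ∎
$$

Some hypothesis is needed here, as the next section shows.

## 4 Case studies

### 4.1 Unital channels

We begin with the channels that are furthest from the situation of Ref. [1].

**Observation 1.** *Let $\Phi$ be invertible and unital, with maximally mixed prior, and suppose that $1\oplus(-Q)$ is a reversible channel. Then $\tilde\Phi_O=1\oplus Q^*/m$ and $\ell=m\log m$.*

*Proof.* The map $1\oplus(-C)=\tilde\Phi_O\,(1\oplus(-Q))$ is a channel. The trace of a channel is non-negative: it is the sum of its diagonal entries, or $\sum_k|\operatorname{Tr}E_k|^2$ in terms of Kraus operators. Hence $\sum_ic_i\le1$, and the arithmetic–geometric mean inequality gives $\det C\le m^{-m}$. This value is attained by $B=Q^*/m$, which is a retrieval because $r=m$. ∎

The channel $1\oplus(-\mathbb I/m)$ satisfies these hypotheses. The last two inequalities in Eq. (3) are therefore attained in every dimension, for both classical and quantum systems.

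This also solves the problem for all invertible unital qubit channels with maximally mixed prior. Here $A=QS$ is the action on Bloch vectors, and the unitary channels are the proper rotations. Theorem 1(c) and Observation 1 give

$$
B_O=\begin{cases}Q^T&\text{if }\det A>0,\\ Q^T/3&\text{if }\det A<0.\end{cases}
$$

In the second case the retrieval is the optimal universal NOT gate [11] composed with a unitary.

Consider, for example, the Pauli channel with probabilities $(\tfrac9{20},\tfrac9{20},\tfrac1{10},0)$, for which $A=\operatorname{diag}(\tfrac45,\tfrac1{10},-\tfrac1{10})$. Bloch vectors along the $x$ axis are multiplied by $4/15$ under $\tilde\Phi_O\Phi$ and by $16/25$ under $\tilde\Phi_P\Phi$. On this axis, away from the prior, the Petz map is strictly better in the norm above, in trace distance and in relative entropy.

### 4.2 Stochastic maps close to the identity

A classical *generator* is a matrix with zero column sums and non-negative off-diagonal entries. For a matrix $X$ with zero column sums, let $\mathcal C(X)$ be the generator with

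$$
\mathcal C(X)_{ij}:=\frac{\max\{X_{ji}\pi_i-X_{ij}\pi_j,\,0\}}{\pi_j}\qquad(i\ne j). \tag{4}
$$

Between any two levels, it sends back the net probability current produced by $X$ and does nothing else. Iterating this prescription gives the exact optimum.

**Theorem 2.** *Let $\pi$ have full rank, and let the stochastic matrix $\Phi$ satisfy*

$$
n-\operatorname{tr}\Phi\le\frac{\pi_{\min}}{8\,\pi_{\max}} .
$$

*Then $\Phi$ is invertible, and $\tilde\Phi_O$ is the only stochastic matrix $\Psi$ such that $\Psi\Phi$ is detailed balanced with respect to $\pi$ and*

$$
\Psi_{ij}\Psi_{ji}=0\qquad\text{for all }i\ne j .
$$

*The iteration $\Psi\mapsto\mathbb I+\mathcal C\big(\Psi(\Phi-\mathbb I)\big)$, started at $\mathbb I$, converges to $\tilde\Phi_O$ with error $O(4^{-k})$ after $k$ steps.*

The proof is in Appendix B. These channels form a set with non-empty interior, and they need not preserve the prior.

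### 4.3 Lindblad evolutions at short times

Eq. (4) has a quantum counterpart. Consider the traceless matrices $V$ for which $V\sqrt\pi$ is Hermitian. They form a real space of dimension $m$, in which we choose a basis with $\operatorname{Re}\operatorname{Tr}[V_a^\dagger V_b]=\delta_{ab}$. This is also a complex basis of all traceless matrices. By Ref. [12], the Lindblad generators are exactly the maps

$$
\mathcal L_{H,\gamma}(\rho)=-i[H,\rho]+\sum_{a,b=1}^m\gamma_{ab}V_a\rho V_b^\dagger-\tfrac12\{D_\gamma,\rho\},\qquad D_\gamma:=\sum_{a,b}\gamma_{ab}V_b^\dagger V_a,
$$

with $H$ Hermitian and $\gamma$ a positive semidefinite matrix. Let $H_\gamma$ be the unique solution of

$$
\{H_\gamma,\sqrt\pi\}=\tfrac i2[D_\gamma,\sqrt\pi], \tag{5}
$$

which is Hermitian. A bar denotes entrywise complex conjugation, and $M_+$ is the positive part of a Hermitian matrix $M$.

**Theorem 3.** *Let $\mathcal L=\mathcal L_{H,\gamma}$ be a Lindblad generator and $\pi$ a full-rank prior, not necessarily stationary. As $t\to0^+$, the optimal retrieval of $e^{t\mathcal L}$ is*

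$$
\tilde\Phi_O=\mathbb I+t\,\mathcal L_{H',k}+o(t),\qquad k=(\bar\gamma-\gamma)_+,\qquad H'=H_{\gamma+k}-H .
$$

The proof is in Appendix C. In particular, the optimal retrieval is unitary to first order exactly when $\gamma$ is real.

## 5 Bayes reversion from involutivity

Parzygnat and Buscemi [7] asked whether the Petz map is the only involutive reversal that inverts reversible channels and respects sequential and parallel composition. Surace, Li and Buscemi [13] proved this for full matrix algebras. Ono and Umekawa [14] extended the result to direct sums, which include classical systems.

Those theorems concern rules defined consistently on all systems, including ancillas. The conjecture of Ref. [1] assumes no composition law and concerns a single pair of states, so it is not covered by them. It adds only one requirement to those of Section 2:

6. retrieving the retrieval returns the original channel, $\tilde{\tilde\Phi}=\Phi$.

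Fix two full-rank states $\pi$ and $\sigma$. A *reversion* assigns a state retrieval to every channel sending $\pi$ to $\sigma$, with prior $\pi$, and to every channel sending $\sigma$ to $\pi$, with prior $\sigma$, in such a way that principle 6 holds. The channels need not be invertible.

### 5.1 Rigidity of $\mathcal R$

Put $\mathcal K:=\mathcal K(\sigma,\pi)$, and write the reverse of $1\oplus A$ as $1\oplus\mathcal R(A)^*$. By principle 6, $\mathcal R$ is a bijection of $\mathcal K$. Bayes' rule and the Petz map correspond to $\mathcal R=\mathrm{id}$. Principles 4 and 5, applied in the two directions, give

$$
\mathcal R(A)^*A\ge0,\qquad A\,\mathcal R(A)^*\ge0 . \tag{6}
$$

We call the reversion *symmetric* if the same $\mathcal R$ also describes the opposite direction, so that the reverse of $1\oplus A^*$ is $1\oplus\mathcal R(A)$. This is the dependence on the unordered pair assumed in Ref. [1], and it turns principle 6 into $\mathcal R^2=\mathrm{id}$.

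In Ref. [1], $\mathcal R$ is also assumed to act linearly on the coefficients of a convex decomposition, which makes it affine on $\mathcal K$. The conjecture thus concerns classical reversions that are both affine and symmetric.

**Theorem 4.** *Let $\pi$ and $\sigma$ be full-rank classical or quantum states. Suppose that a reversion for this pair is either*

*(i) affine, or*

*(ii) continuous and symmetric.*

*Then $\tilde\Phi=\tilde\Phi_P$ for every channel between the two states.*

For (ii) we use Newman's theorem [15, 16]: *a homeomorphism of finite order of a connected manifold that fixes every point of a non-empty open set is the identity.*

*Proof.* In both cases $\mathcal R$ is continuous. Choose any orthonormal bases of $\mathcal T_\pi$ and $\mathcal T_\sigma$, and identify $x\in\mathbb R^m$ with the matrix $\operatorname{diag}(x)$. Let $\mathcal D$ be the set of diagonal elements of $\mathcal K$. It is compact and convex, and it contains $0$ in its interior by Lemma 1.

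Take $A=\operatorname{diag}(x)\in\mathcal D$ with the numbers $x_i^2$ non-zero and distinct, and put $B=\mathcal R(A)$. The products in Eq. (6) are symmetric, so $B^TA=AB$ and $AB^T=BA$. Hence

$$
A^2B=AB^TA=BA^2 .
$$

It follows that $B$ is diagonal, and Eq. (6) gives $B_{ii}x_i\ge0$. Such points $x$ are dense in each of the convex bodies $\mathcal D\cap\{\pm x_i\ge0\}$. By continuity,

$$
\mathcal R\big(\mathcal D\cap\{\pm x_i\ge0\}\big)\subseteq\mathcal D\cap\{\pm x_i\ge0\} \tag{7}
$$

for every $i$ and both signs. In particular, a vanishing coordinate remains zero, and $\mathcal R(0)=0$.

(i) In this case $\mathcal R$ extends to a linear map. Since the bases were arbitrary, Eq. (7) shows that every rank-one operator $uv^*$ is an eigenvector of $\mathcal R$, with some eigenvalue $c(u,v)\ge0$.

A linear map acts as a scalar on any subspace that consists of eigenvectors. Thus $c(u,v)$ is independent of $u$ for fixed $v$, and independent of $v$ for fixed $u$. It is therefore a constant $c$, and $\mathcal R=c\,\mathrm{id}$. Bijectivity gives $c\,\mathcal K=\mathcal K$. As $\mathcal K$ is bounded and contains non-zero elements, $c=1$.

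(ii) Let $\mathcal D_k:=\{x\in\mathcal D:\ x_{k+1}=\dots=x_m=0\}$. We show by induction that $\mathcal R$ fixes $\mathcal D_k$ pointwise, the case $k=0$ being known.

By Eq. (7), $\mathcal R$ restricts to a continuous involution of the convex body $\mathcal D_k\subset\mathbb R^k$. By invariance of domain, it preserves the interior $\mathcal M$ of $\mathcal D_k$, which is a connected manifold. On $\mathcal M$ define

$$
\mathcal R_\pm(x):=\begin{cases}\mathcal R(x)&\text{if }\pm x_k\ge0,\\ x&\text{if }\pm x_k\le0.\end{cases}
$$

The two prescriptions agree at $x_k=0$ by the induction hypothesis, so $\mathcal R_\pm$ are continuous. By Eq. (7) they are involutions. Each fixes a non-empty open set, so each is the identity by Newman's theorem. Hence $\mathcal R$ fixes $\mathcal M$, and by continuity it fixes $\mathcal D_k$.

By the singular value decomposition, every $A\in\mathcal K$ belongs to $\mathcal D$ for some choice of bases. Thus $\mathcal R=\mathrm{id}$. In both cases, the statement for the opposite direction follows from principle 6. ∎

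Principles 1–6 alone do not suffice, and neither condition in (ii) can be omitted. To see this, take $\pi\ne\sigma$ and let $g(A):=\min\{s\ge0:A\in s\mathcal K\}$.

The map $\mathcal R(A)=g(A)A$ is a homeomorphism of $\mathcal K$ satisfying Eq. (6). It fixes the reversible channels, for which $\|A\|=g(A)=1$. Using its inverse in the opposite direction, one obtains a continuous reversion different from Eq. (1). A symmetric but discontinuous example is obtained by exchanging one non-zero interior point $A$ with $A/2$ and fixing all other points.

### 5.2 The test on vertices

The evidence in Ref. [1] came from a finite test on the polytope of non-negative matrices with row sums $\sigma$ and column sums $\pi$. For a vertex $\Lambda$, put $Z_\Lambda:=\operatorname{diag}(\sigma)^{-1/2}\Lambda\operatorname{diag}(\pi)^{-1/2}$. The following statement was checked there for many choices of the two states. It holds for all of them.

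**Observation 2.** *Let $\pi$ and $\sigma$ be full-rank probability vectors, and let $\Lambda,\Lambda'$ be vertices. If $Z_{\Lambda'}^TZ_\Lambda$ and $Z_\Lambda Z_{\Lambda'}^T$ are both symmetric and positive semidefinite, then $\Lambda=\Lambda'$.*

The proof is in Appendix D. It shows that a classical reversion sending vertices to vertices agrees with Bayes' rule on them, without any regularity assumption.

## 6 Conclusions

For an invertible channel and a full-rank prior, the optimal state retrieval is controlled by the orthogonal factor in the polar decomposition. When the inverse of this factor is physical, it is the optimal retrieval, and the theorem of Surace and Scandi is the case in which it is trivial. Otherwise, the noise needed to make it physical bounds the additional loss of volume from above and from below.

For weak classical noise, the optimal retrieval cancels the net currents and never moves probability both ways between two levels. Lindblad evolutions obey an analogous rule to first order. We also proved that involutivity isolates Bayes' rule and the Petz map among affine rules, and among continuous symmetric ones.

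We have not obtained a closed formula for the optimum of an arbitrary channel, and we do not claim that the constants in the lower bounds of Theorem 1 are optimal. It would also be interesting to know whether Theorem 3 has an exact finite-time version like Theorem 2.

## Appendix A. Size of the set of channels with a given transition

We prove Lemma 1. If $\Phi=1\oplus A$ is a channel, so is $\Phi^*\Phi$. Its powers are therefore bounded. Since it is self-adjoint, $\|A\|\le1$.

For the second statement, take a singular value decomposition $A=\sum_{a=1}^ms_aE'_a\langle E_a,\cdot\rangle_\pi$, and put $F_a:=\mathbb J_\pi^{-1}E_a$ and $F'_a:=\mathbb J_\sigma^{-1}E'_a$. Then

$$
\mathbb J_\sigma^{-1}\Phi(X)=\mathbb 1\operatorname{Tr}X+\sum_as_aF'_a\operatorname{Tr}[F_aX].
$$

The Choi matrix of this map is $\mathbb 1\otimes\mathbb 1+\sum_as_aF_a^T\otimes F'_a$. In the classical case it is diagonal and lists the entries of the map. Writing the sum as the product of a block row and a block column gives

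$$
\Big\|\sum_as_aF_a^T\otimes F'_a\Big\|\le\|A\|\,\Big\|\sum_aF_a^2\Big\|^{1/2}\Big\|\sum_a(F'_a)^2\Big\|^{1/2}.
$$

With $E_0:=\pi$, the matrices $Y_a:=\pi^{-1/4}E_a\pi^{-1/4}$, $0\le a\le m$, form a Hermitian orthonormal basis for the trace scalar product. Hence $\sum_{a=0}^mY_aXY_a$ equals $\mathbb 1\operatorname{Tr}X$ in the quantum case, and $X$ in the classical case. Since $F_a=\pi^{-1/4}Y_a\pi^{-1/4}$ and $F_0=\mathbb 1$, we obtain respectively

$$
\sum_{a=1}^mF_a^2=\pi^{-1/2}\operatorname{Tr}[\pi^{-1/2}]-\mathbb 1,\qquad \sum_{a=1}^mF_a^2=\pi^{-1}-\mathbb 1 .
$$

In both cases the norm is $r_\pi^2$, and the same computation applies to $\sigma$. If $r\|A\|\le1$, the Choi matrix is thus positive semidefinite. Composing with the CP map $\mathbb J_\sigma$ shows that $\Phi$ is CP. ∎

## Appendix B. Exact solution for stochastic maps

We prove Theorem 2. On matrices with zero column sums, consider the norm $N(X):=\sum_{i\ne j}|X_{ij}|$. From $|X_{ii}|\le\sum_{j\ne i}|X_{ji}|$ we obtain

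$$
|\operatorname{tr}X|\le N(X),\qquad\sum_{i,j}|X_{ij}|\le2N(X),\qquad\max_i\sum_j|X_{ij}|\le N(X). \tag{8}
$$

Consequently $N(XY)\le2N(X)N(Y)$. For a generator, $N(X)=-\operatorname{tr}X$.

Put $q:=\pi_{\max}/\pi_{\min}$. Real numbers satisfy $|f_+-f'_+|+|f_--f'_-|=|f-f'|$. Applying this to the current across each pair of levels gives

$$
N\big(\mathcal C(X)-\mathcal C(Y)\big)\le q\,N(X-Y).
$$

Let $E:=\Phi-\mathbb I$, so that $N(E)\le1/(8q)$. The map $\mathcal F(K):=\mathcal C(E+KE)$ is then a contraction of the closed cone of generators, with constant $1/4$. It has a unique fixed point $K_*$, which the iteration approaches at the stated rate. From $N(K_*)\le\frac18+\frac14N(K_*)$ we get $N(K_*)\le\frac16$, so $\Psi_*:=\mathbb I+K_*$ is stochastic.

For a stochastic matrix $\Psi=\mathbb I+K$ we have $\Psi\Phi=\mathbb I+K+(E+KE)$. This product is detailed balanced exactly when the net currents of $K$ cancel those of $E+KE$. Equivalently,

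$$
K=\mathcal F(K)+G, \tag{9}
$$

where $G$ is the generator with $G_{ij}\pi_j=\min\{K_{ij}\pi_j,K_{ji}\pi_i\}$ for $i\ne j$. The conditions $\Psi_{ij}\Psi_{ji}=0$ say that $G=0$. Hence $\Psi_*$ is the only stochastic matrix with the two properties in the theorem.

By Eq. (8), the absolute row sums of $\Psi_*\Phi-\mathbb I$ are at most $\frac16+\frac18+\frac1{48}<1$. The eigenvalues of $\Psi_*\Phi$ are real by detailed balance, and are therefore positive. Thus $\Phi$ is invertible and $\Psi_*$ is a retrieval.

Let $\Psi=\mathbb I+K$ be any retrieval, and put $\Delta:=K-K_*$. By Eq. (9), $\Delta=G+Z$, where $Z:=\mathcal F(K)-\mathcal F(K_*)$ satisfies $N(Z)\le N(\Delta)/4$. Then $N(G)\ge3N(\Delta)/4$, and

$$
\operatorname{tr}\Delta\le-N(G)+N(Z)\le-\tfrac12N(\Delta).
$$

The Neumann series and Eq. (8) bound the modulus of each entry of $\Psi_*^{-1}-\mathbb I$ by $1/5$. Concavity of $\log\det$ now gives

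$$
\log\det\Psi\Phi-\log\det\Psi_*\Phi\le\operatorname{tr}[\Psi_*^{-1}\Delta]\le\Big(-\frac12+\frac25\Big)N(\Delta).
$$

The right-hand side is negative unless $\Psi=\Psi_*$. ∎

## Appendix C. Short-time limit of the quantum retrieval

We prove Theorem 3 by first solving the problem for generators and then passing to the limit.

**Detailed balanced generators.** The generator $\mathcal L_{H,\gamma}$ is detailed balanced if and only if $\gamma$ is real and $H=H_\gamma$ up to a constant. This is a form of the characterisation of Fagnola and Umanità [17], which we rederive in our basis.

Put $V_0:=\mathbb 1$. Every Hermiticity-preserving map has a unique expansion $\rho\mapsto\sum_{a,b=0}^m\chi_{ab}V_a\rho V_b^\dagger$, with $\chi$ Hermitian. Since $\pi^{1/2}V_a^\dagger\pi^{-1/2}=V_a$, its adjoint for $\langle\cdot,\cdot\rangle_\pi$ has coefficients $\bar\chi_{ab}$. Detailed balance thus means that $\chi$ is real.

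For $\mathcal L_{H,\gamma}$, expand $G:=-iH-D_\gamma/2=\sum_{a=0}^mz_aV_a$. Then

$$
\chi_{ab}=\gamma_{ab},\qquad\chi_{a0}=z_a,\qquad\chi_{00}=2\operatorname{Re}z_0\qquad(a,b\ge1).
$$

Adding a constant to $H$ makes $z_0$ real. All the $z_a$ are real exactly when $G\sqrt\pi$ is Hermitian, and this condition is Eq. (5).

**The problem for generators.** We maximise $\operatorname{tr}K$ over the Lindblad generators $K=\mathcal L_{H',k}$ for which $K+\mathcal L$ is detailed balanced. By the previous step, the constraint means that $H'=H_{\gamma+k}-H$ up to a constant, and that

$$
k-\bar k=M:=\bar\gamma-\gamma .
$$

The $V_a$ with $a\ge1$ are traceless, so $\operatorname{tr}K=-d\operatorname{Tr}D_k$. Moreover, $\operatorname{Tr}[V_b^\dagger V_a]=\delta_{ab}+i\omega_{ab}$ with $\omega$ real and antisymmetric. Hence $\operatorname{Tr}D_k-\operatorname{Tr}k$ depends only on $k-\bar k$, and it remains to minimise $\operatorname{Tr}k$. The same minimisation occurs in Holevo's bound in estimation theory [18].

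Since $\bar M=-M$, the conjugate of $M_+$ is $(-M)_+$, so $k=M_+$ is admissible. Let $\Pi$ be the projector onto the support of $M_+$. Every admissible $k$ satisfies $k,\bar k\ge0$, and therefore

$$
\operatorname{Tr}k\ge\operatorname{Tr}[\Pi k]=\operatorname{Tr}M_++\operatorname{Tr}[\Pi\bar k]\ge\operatorname{Tr}M_+ .
$$

Equality forces $k=\Pi k$ and $\Pi\bar k=0$, so that $k=\Pi M=M_+$. The generator in Theorem 3, which we call $K_*$, is thus the unique maximiser.

**Passage to the limit.** The channel $P(X):=\pi\operatorname{Tr}X$ is detailed balanced, and its Choi matrix is positive definite. For a constant $c>0$, define the trace-preserving and Hermiticity-preserving map

$$
\Psi_t:=\big[\mathbb I+t(K_*+\mathcal L)+ct^2(P-\mathbb I)\big]e^{-t\mathcal L}.
$$

Expanding in $t$ gives

$$
\Psi_t=(1-ct^2)e^{tK_*}+ct^2P+O(t^2)+O(ct^3),
$$

with implicit constants independent of $c$. Fix $c$ large enough. For all small $t$, the Choi matrix of $ct^2P$ then dominates that of the remainder, so $\Psi_t$ is a channel. The product $\Psi_te^{t\mathcal L}$ is detailed balanced and close to $\mathbb I$, so $\Psi_t$ is a retrieval. Since $\det e^{t\mathcal L}>0$, it follows that

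$$
\log\det\tilde\Phi_O\ge\log\det\Psi_t=t\operatorname{tr}K_*+O(t^2). \tag{10}
$$

As $\det|\Phi|\le1$, we also have $\ell\le-\log\det(\Psi_te^{t\mathcal L})=O(t)$. The polar factor $W$ and the scalar product of $e^{t\mathcal L}(\pi)$ depend smoothly on $t$, and $W=\mathbb I$ at $t=0$. Eq. (3) therefore gives $\tilde\Phi_O=\mathbb I+O(t)$.

A channel minus the identity is a Lindblad generator. The maps $K_t:=(\tilde\Phi_O-\mathbb I)/t$ thus form a bounded family in the closed cone of these generators. Let $K$ be a limit point as $t\to0^+$. Then $K+\mathcal L$ is a limit of the maps $(\tilde\Phi_Oe^{t\mathcal L}-\mathbb I)/t$, so it is detailed balanced.

Finally, $\log\det\tilde\Phi_O=t\operatorname{tr}K_t+O(t^2)$, so Eq. (10) gives $\operatorname{tr}K\ge\operatorname{tr}K_*$. By uniqueness of the maximiser, $K=K_*$. Hence $K_t\to K_*$. ∎

## Appendix D. Rigidity of the vertices

We prove Observation 2. Call *sites* the $n$ inputs and the $n$ outputs, and define

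$$
M:=\begin{pmatrix}0&Z_\Lambda^T\\ Z_\Lambda&0\end{pmatrix},\qquad M':=\begin{pmatrix}0&Z_{\Lambda'}^T\\ Z_{\Lambda'}&0\end{pmatrix}.
$$

Both matrices are symmetric, have non-negative entries, and fix the positive vector $w=(\sqrt\pi,\sqrt\sigma)$. Let $\mathcal G$ and $\mathcal G'$ be the bipartite graphs of their non-zero entries. They are forests, since adding and subtracting a small number alternately along a cycle would exhibit a vertex as the midpoint of two other points of the polytope.

By hypothesis, $M'M$ is symmetric and positive semidefinite. In particular $M$ and $M'$ commute. The product fixes $w$, so it has no zero row, and its diagonal is therefore strictly positive. This means that every site lies on an edge common to $\mathcal G$ and $\mathcal G'$.

Let $a$ be a leaf of $\mathcal G$, with neighbour $b$. The edge $ab$ must be common. Suppose that $a$ has another neighbour $c$ in $\mathcal G'$, and let $ce$ be a common edge. Then $e\ne a$, and

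$$
M_{ab}M'_{be}=(MM')_{ae}=(M'M)_{ae}\ge M'_{ac}M_{ce}>0 .
$$

The sites $a,b,e,c$ would form a cycle in $\mathcal G'$, which is impossible. So $a$ is also a leaf of $\mathcal G'$, and $M_{ab}=w_a/w_b=M'_{ab}$. The rows of $\Delta:=M-M'$ thus vanish at all leaves of $\mathcal G$.

We propagate this inwards by the argument known as graph infection or zero forcing [19, 20]. Suppose that $\Delta$ has a non-zero row. Choose a root in the corresponding component of $\mathcal G$, and let $y$ be a site of that component with non-zero row, as far from the root as possible.

The site $y$ is neither isolated nor a leaf, so it has a child $x$. The rows of $\Delta$ at $x$ and at the children of $x$ vanish. Since $\Delta$ commutes with $M$,

$$
0=(\Delta M)_{x,\cdot}=(M\Delta)_{x,\cdot}=M_{xy}\,\Delta_{y,\cdot}\,,
$$

which contradicts the choice of $y$. Hence $\Delta=0$ and $\Lambda=\Lambda'$. ∎
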